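# Two Variables Are Easy, Three Are Not: The Price of Integer Points in Additive Risk Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

FasterRisk builds a risk score by converting each raw variable into threshold features, fitting an additive model with bounded coefficients, and then scaling and rounding it. We ask whether any such method can compete with additive models whose coefficients are unbounded. For monotone models in two variables it can. Integer points in $[-C,C]$ increase the mean logistic loss by $O(\log^2 C/C^2)$, whatever the number and size of the coefficients, and this rate is optimal. With three variables, no nontrivial guarantee of this kind exists. For fixed $\gamma,\delta\in(0,1)$ and all large $k$, we construct a dataset with at most $k$ samples and $k$ threshold features on which a monotone additive model has AUC 1. Every risk score with points up to $2^{k^{1-\delta}}$ has AUC at most $1/2+\gamma$ on it. Points of size $2^{O(k)}$ always reproduce a three-variable classifier exactly, so beating a coin toss by a constant can take nearly as many digits as making no errors.

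## 1 Introduction

A *risk score* adds a few integer points and converts the total into a probability. Its conditions are often thresholds on a small number of measurements. For instance, the COMPAS models displayed by Liu, Zhong, Li, Seltzer and Rudin [11] have up to seven conditions, all on age or the number of prior offenses. Such a score is an additive model whose components are step functions with integer jumps.

Their method, FasterRisk, multiplies a real coefficient vector $w$ by a multiplier $m$ and rounds it. For $k$ binary features, their Theorem 3.1 bounds the increase in mean logistic loss by $\sqrt{k+1}/(2m)$. Keeping the points in $[-C,C]$ restricts the search to $m\le C/\|w\|_\infty$, so this bound deteriorates as the coefficients grow. It leaves open whether a better search could match every additive model on a few variables.

Figure 1 shows that an *exact* match can need large points.

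| Condition | Points | Condition | Points | Condition | Points |
|---|---|---|---|---|---|
| $z_1\ge1$ | 1 | $z_2\ge1$ | 1 | $z_3\ge2$ | −2 |
| $z_1\ge2$ | 2 | $z_2\ge2$ | 2 | $z_3\ge3$ | −4 |
| $z_1\ge3$ | 4 | $z_2\ge3$ | 4 | $z_3\ge4$ | −8 |

*Figure 1: For $z_1,z_2\in\{0,\dots,3\}$ and $z_3\in\{1,\dots,4\}$, the total is positive exactly when $\max(z_1,z_2)\ge z_3$. No score with points in $[-5,5]$ has this property (Section 4.3).*

This example does not settle the question. On any balanced dataset labeled by its rule, one of the tests $z_1\ge z_3$ and $z_2\ge z_3$ has accuracy at least 75%, using unit points. To rule out approximation, we must also defeat scores that abandon most of the data or use unrelated, non-monotone step functions.

We do so with the rule $z_1-z_2>z_3$. The argument has three steps. (1) We hide the label in one digit position of two long numbers. (2) We show that an informative score must assign scales to the positions, and that these scales must increase along many of the positions in use. (3) We choose the positions so that this requires almost as many scales as there are positions.

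**Contributions**: The main result is a nearly optimal lower bound on the points needed for any constant advantage with three variables (Theorem 2). It holds even when two of the variables keep arbitrary real coefficients. We also determine the optimal loss rate for monotone models in two variables (Theorem 1). Together these show that two is the largest number of variables for which a rounding guarantee for monotone models can tend to zero with $C$, uniformly in the number and size of the coefficients.

## 2 Related Work

*Guarantees for scoring systems:* Ustun and Rudin [15] bound the point range needed to match a linear classifier in terms of its margin. Chi and Birbil [2] extend this to net benefit. Like the rounding theorem of [11], these results depend on the scale of the real model.

*Weights of halfspaces:* Representing a halfspace on $k$ bits exactly can require weights $2^{\Theta(k\log k)}$ [9, 13]. Much smaller weights suffice for approximation under the uniform distribution and some related ones [3]. The closest work is that of Long and Servedio [12] on inputs with few nonzero bits, which include one-hot encodings of a few variables. They show that exact representation can need exponential weights with three nonzero bits. They also show that, under the uniform distribution, approximation needs only weights independent of the dimension. Up to $k^{o(1)}$ in the exponent, we strengthen their three-bit lower bound from zero error to every constant error below $1/2$, under a suitable distribution.

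*Proof techniques:* Lemma A.4 is an analogue, for increasing subsequences, of depth-robust graphs [6, 14]. Multiscale instances that defeat orderings with few levels also appear in [1, 8]. The harmonic distribution in our construction adapts the multiscale distributions used for the communication complexity of comparison [16]. Theorem 1(a) is essentially the classical representation of Ferrers relations [4], and Proposition 3 is the standard determinant bound [12, 13]. We include both for comparison.

## 3 Methodology

A dataset consists of $n$ samples $(z,y)$, with $d$ raw variables $z\in\mathbb R^d$ and labels $y\in\{-1,1\}$. As in [11], there is one *threshold feature* $\mathbf 1[z_l\le\theta]$ for each variable $l$ and each value $\theta$ that it takes in the data.

A *model* $f$ is an intercept plus a real linear combination of these features. Equivalently, it is a sum of step functions, one for each variable. It is *monotone* if each step function is monotone, in either direction. Its loss is

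$$L(f)=\frac1n\sum_{(z,y)}\ln\big(1+e^{-yf(z)}\big).$$

A *score* is a model $s$ with integer intercept and integer coefficients. Its *points* are the coefficients other than the intercept. A *risk score* is $s/m$ for a multiplier $m>0$. We write $\mathrm{TPR}(c)$ and $\mathrm{FPR}(c)$ for the fractions of positive and negative samples with $s(z)>c$. Ties count one half in the AUC.

### 3.1 Two Variables: Compress, Then Round

A two-variable model has the form $g(z_1)-h(z_2)$, so it compares two positions on a line. We can contract the parts of the line that hardly affect these comparisons before we round.

**Theorem 1.** *Let $d\le2$, let $f$ be a monotone model on any dataset, and let $C\ge2$ be an integer.*

*(a) Some score $s$ on the features of $f$, with points in $\{-1,0,1\}$, is positive exactly where $f$ is.*

*(b) Some risk score on the features of $f$, with points in $[-C,C]$, satisfies*
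$$L(s/m)-L(f)\le 7(\ln C)^2/C^2 .$$

*(c) For some one-variable dataset and monotone model $f$, every risk score with points in $[-C,C]$ satisfies $L(s/m)-L(f)\ge(\ln C)^2/(900C^2)$.*

The proof is in Appendix B.

### 3.2 Three Variables: Hide the Deciding Digit

Algorithm 1 generates two base-$M$ numbers $z_1,z_2$ with few nonzero digits, together with a rough estimate $z_3$ of their difference. The label says whether the estimate is too low. Put $S_M=\sum_{v=1}^M1/v$.

> **Algorithm 1** HiddenDigit$(M,\mathcal I)\to(z,y)$
>
> **Input:** a base $M\ge2$ and a list $\mathcal I$ of $t$-element subsets of $\{0,\dots,D-1\}$.
> **Output:** one labeled sample.
>
> 1. Draw $I=\{i_1<\dots<i_t\}$ from $\mathcal I$ and $j$ from $\{1,\dots,t\}$, uniformly and independently.
> 2. Draw $a,b\in\{0,\dots,M-1\}^t$ uniformly, subject to $a_l=b_l$ for all $l>j$.
> 3. Independently draw $v\in\{\pm1,\dots,\pm M\}$ with probability $1/(2S_M|v|)$.
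> 4. Set $u=a_j-b_j$, $\ \tau=u-v$ and $y=\operatorname{sign}v$.
> 5. Return $z_1=\sum_l a_lM^{i_l}$, $\ z_2=\sum_l b_lM^{i_l}$, $\ z_3=\tau M^{i_j}$ and $y$.

To predict the label, a score must compare $u$ with $\tau$. Its step function for $z_3$ fixes a few possible scales for this comparison. These scales depend on the position $i_j$ but not on the rest of $I$. Meanwhile, the digits below $i_j$ act as noise, so a lower digit that is read at a large scale drowns out a higher digit that is read at a small one. The score can therefore read many digits of $I$ only if its scales have a long increasing subsequence along $I$. We choose $\mathcal I$ to prevent this.

**Theorem 2.** *Fix $\gamma,\delta\in(0,1)$. For every sufficiently large $k$, there is a three-variable dataset with at most $k$ samples, at most $k$ threshold features and equally many labels of each sign, with the following properties.*

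*(a) Every sample satisfies $y(z_1-z_2-z_3)\ge1$. Hence monotone models attain AUC 1 and arbitrarily small loss.*

*(b) Let $s$ be any model whose coefficients on the features of $z_3$ are integers of magnitude at most $2^{k^{1-\delta}}$. Then*
$$|\mathrm{TPR}(c)-\mathrm{FPR}(c)|\le\gamma\qquad\text{for every cutoff }c.$$
*Consequently $s$ has accuracy at most $(1+\gamma)/2$ at every cutoff, AUC at most $1/2+\gamma$, and $L(s/m)\ge(1-\gamma)\ln2$ for every $m>0$.*

The proof is in Appendix A. The constant prediction of 50% has loss $\ln 2$. The next statement, proved in Appendix B, shows that the exponent of $k$ is optimal.

**Proposition 3.** *For every model $f$ with $k$ features on $d$ variables, some score on the same features is positive exactly where $f$ is and has points of magnitude at most $2(k+d)d^{(k+d)/2}$. For $d=3$ this is $2^{O(k)}$.*

**Note.** *Theorem 2 concerns the model class.* It applies to the exact optimum over all supports, points and multipliers. A wider beam, a larger pool or a better rounding rule cannot avoid it.

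## 4 Consequences

### 4.1 Box-Constrained Continuous Models

The loss bound already applies to FasterRisk's continuous stage. Take the dataset of Theorem 2 for $(\gamma,\delta/2)$, and let $f$ have real coefficients of magnitude at most $2^{k^{1-\delta}}$ and any intercept. Rounding the coefficients and intercept of $k^2f$ gives a score $s$ with $|s/k^2-f|\le1/k$. For large $k$, its points have magnitude at most $2^{k^{1-\delta/2}}$. The logistic loss is 1-Lipschitz, so
$$L(f)\ge(1-\gamma)\ln2-1/k.$$

### 4.2 Halfspaces on Sparse Vectors

Encode each variable of the same dataset in one-hot form. Every sample becomes a vector in $\{0,1\}^k$ with three ones, and a halfspace gives the labels. A linear form with integer weights of magnitude at most $R$ becomes a model with integer coefficients of magnitude at most $2R$. Hence, for large $k$, every halfspace with integer weights of magnitude at most $2^{k^{1-\delta}}$ is correct on at most a $(1+\gamma)/2$ fraction of these vectors.

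### 4.3 The Example Scoring System

Suppose a score $F(z_1)+G(z_2)-H(z_3)$ reproduces the rule in Figure 1. Normalize it so that $F(0)=G(0)=0$. The input $(0,0,1)$ gives $H(1)\ge0$. For $j=1,2,3$, the inputs $(j,0,j)$ and $(0,j,j)$ give $F(j),G(j)\ge H(j)+1$. The input $(j,j,j+1)$ then gives $H(j+1)\ge2H(j)+2$. Thus $H(3)\ge6$, and the last jump $H(4)-H(3)$ is at least 8.

## 5 Conclusion

Small integer points and one multiplier approximate every monotone additive model in two variables, at the optimal loss rate $\Theta(\log^2C/C^2)$. With a third variable, points of nearly exponential size can fail to beat chance by any fixed margin on separable data. Guarantees for three or more variables therefore need a further assumption, such as a bound on the coefficients or on the number of thresholds.

## Appendix A: Lower Bound for Three Variables

The proof of Theorem 2 uses four lemmas. The first three bound the advantage of a score in terms of increasing subsequences, and the fourth constructs $\mathcal I$. We write $\mathrm{LIS}$ for the length of a longest *strictly* increasing subsequence, and put $\mathrm{LIS}(\rho,I)=\mathrm{LIS}(\rho(i_1),\dots,\rho(i_t))$.

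### A.1 Separate Tests of $u$ and $\tau$

**Lemma A.1.** *Fix $I$ and $j$ in Algorithm 1. For all $\alpha,\beta:\mathbb Z\to[-1,1]$,*
$$|\mathbb E[y\,\alpha(u)\beta(\tau)]|\le4/S_M .$$

*Proof.* Let $K(v)=1/v$ for $0<|v|\le M$, and let $K(v)=0$ otherwise. The expectation equals
$$\frac1{2S_M}\sum_{u}\sum_{|\tau|<2M}\Pr(u)\,\alpha(u)\,K(u-\tau)\,\beta(\tau).$$
We use the classical bound $|\sum_{v=1}^M\sin(v\theta)/v|<2$, valid for all $M$ and $\theta$ [5]. It shows that convolution with $K$ has norm at most 4 on $\ell_2(\mathbb Z)$. Moreover, $\sum_u\Pr(u)^2\le1/M$ and $\sum_{|\tau|<2M}\beta(\tau)^2\le4M$. Cauchy–Schwarz gives the result. ∎

### A.2 Covering Intervals by Bumps

Call $\chi:\mathbb R\to[0,1]$ a *$\lambda$-bump* if it is $(4/\lambda)$-Lipschitz and vanishes outside an interval of length $4\lambda$.

**Lemma A.2.** *Let $h_1<\dots<h_N$ be integers, and let $\Sigma=\{\lfloor\log_2(h_{r'}-h_r)\rfloor:r<r'\}$. There are functions $\chi_1,\dots,\chi_{N-1}:\mathbb R\to[0,1]$ such that:*

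1. *$\chi_r=1$ on $J_r=[h_r,h_{r+1}]$;*
2. *$\sum_r\chi_r\le4$ everywhere;*
3. *each $\chi_r$ is a sum, with signs, of at most $N$ functions, each a $2^\sigma$-bump for some $\sigma\in\Sigma$.*

*Proof.* Fix $r$ and put $g=h_{r+1}-h_r$. For each listed integer $h\notin J_r$, put $d_h=\operatorname{dist}(h,J_r)$. Define
$$\psi(w)=\Big(1-\frac{2\operatorname{dist}(w,J_r)}{g}\Big)_+,\qquad \psi_h(w)=\min\Big\{1,\Big(\frac{2|w-h|}{d_h}-1\Big)_+\Big\}.$$
Let $\chi_r$ be the minimum of $\psi$ and all the $\psi_h$. Each of these functions equals 1 on $J_r$, which gives property 1.

Suppose that $w<h_r$ and $\chi_r(w)>0$. Then $h_r-w<g/2$. For $r'>r$, the point $h_r$ is at distance at least $g$ from $J_{r'}$. The function $\psi_{h_r}$ in the definition of $\chi_{r'}$ therefore vanishes at $w$. So at most one interval strictly to the right of $w$ contributes to $\sum_r\chi_r(w)$. The same holds on the left, and at most two intervals contain $w$. This gives property 2.

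For property 3, start with the minimum of $\psi$ and those $\psi_h$ with $d_h\ge g$. It is $(2/g)$-Lipschitz and supported in an interval of length $2g$. Bring the remaining $\psi_h$ into the minimum in nonincreasing order of $d_h$. Both before and after the step for $h$, the minimum is $(2/d_h)$-Lipschitz. That step thus subtracts a $(4/d_h)$-Lipschitz function with values in $[0,1]$, supported in $[h-d_h,h+d_h]$.

The numbers $g$ and $d_h$ are differences of listed integers. Rounding them down to powers of two gives the required bump scales. ∎

### A.3 What a Bump Can Detect

Fix $I$ and arbitrary functions $F,G:\{0,\dots,M-1\}^t\to\mathbb R$. For $0\le j\le t$, let $a,b$ be uniform subject to agreeing in the coordinates above $j$. Define
$$\phi_j(\lambda)=\mathbb E\,e^{-|F(a)-F(b)|/\lambda}+\mathbb E\,e^{-|G(a)-G(b)|/\lambda}.$$
Then $\phi_j(\lambda)\in[0,2]$, and it is nondecreasing in $\lambda$. For $j\ge1$, put $e_j(\lambda)=\phi_{j-1}(\lambda)-\phi_j(\lambda)$.

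**Lemma A.3.** *Every $e_j(\lambda)$ is nonnegative, and the following hold.*

*(a) Fix $j$ in Algorithm 1 and put $W=F(a)-G(b)$. Every $\lambda$-bump $\chi$ satisfies*
$$\mathbb E\,\big|\mathbb E[\chi(W)\mid u]-\mathbb E\chi(W)\big|\le9\sqrt{e_j(\lambda)} .$$

*(b) For all $\lambda_1,\dots,\lambda_t>0$, we have $\sum_je_j(\lambda_j)\le2\,\mathrm{LIS}(\lambda_1,\dots,\lambda_t)$.*

*Proof.* For uniform $a$ and $b$, define
$$A_j(\theta)=\mathbb E[e^{\mathrm i\theta F(a)}\mid a_{>j}],\qquad A'_j(\theta)=\mathbb E[e^{-\mathrm i\theta G(b)}\mid b_{>j}].$$
The Cauchy density $p(\theta)=\lambda/(\pi(1+\lambda^2\theta^2))$ satisfies $\int p(\theta)e^{\mathrm i\theta x}d\theta=e^{-|x|/\lambda}$. Hence $\phi_j(\lambda)=\int p\,\mathbb E(|A_j|^2+|A'_j|^2)\,d\theta$. By orthogonality of conditional expectations,
$$e_j(\lambda)=\int p\;\mathbb E\big(|A_{j-1}-A_j|^2+|A'_{j-1}-A'_j|^2\big)\,d\theta\ \ge0. \tag{1}$$

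*(a)* Let $\hat\chi(\theta)=\frac1{2\pi}\int\chi(w)e^{-\mathrm i\theta w}dw$. Plancherel's theorem gives
$$\int\frac{|\hat\chi|^2}{p}\,d\theta=\frac1{2\lambda}\int\big(\chi^2+\lambda^2(\chi')^2\big)\,dw\le34. \tag{2}$$
In particular $\hat\chi$ is integrable, so Fourier inversion applies. The first $j$ digits of $a$ and of $b$ are independent. Therefore
$$X:=\mathbb E[\chi(W)\mid a_j,b_j,a_{>j}]=\int\hat\chi\,A_{j-1}A'_{j-1}\,d\theta,$$
$$X_0:=\mathbb E[\chi(W)\mid a_{>j}]=\int\hat\chi\,A_jA'_j\,d\theta .$$
All the $A$'s have modulus at most 1, so
$$|X-X_0|\le\int|\hat\chi|\,\big(|A_{j-1}-A_j|+|A'_{j-1}-A'_j|\big)\,d\theta.$$
Cauchy–Schwarz, (1) and (2) give $\mathbb E|X-X_0|^2\le68\,e_j(\lambda)$. Since $u$ is independent of $a_{>j}$, we have $\mathbb E[X-X_0\mid u]=\mathbb E[\chi(W)\mid u]-\mathbb E\chi(W)$. Jensen's inequality proves (a).

*(b)* For $x\in[0,2]$, let $T_x=\{j:\phi_j(\lambda_j)\le x<\phi_{j-1}(\lambda_j)\}$. Suppose that $j<j'$ both lie in $T_x$ and that $\lambda_{j'}\le\lambda_j$. By (1), $\phi$ is nonincreasing in its index. Hence
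$$x<\phi_{j'-1}(\lambda_{j'})\le\phi_j(\lambda_j)\le x,$$
a contradiction. So the scales increase strictly along $T_x$. The claim follows from $\sum_je_j(\lambda_j)=\int_0^2|T_x|\,dx$. ∎

### A.4 Choosing the Digit Positions

**Lemma A.4.** *For all $\epsilon,\delta\in(0,1)$ there are integers $B,t\ge2$ with the following property. For every sufficiently large power $D$ of $B$, there is a list $\mathcal I$ of $\lceil4\epsilon^{-2}D\ln D\rceil$ subsets of $\{0,\dots,D-1\}$, each of size $t$, such that*
$$\frac1{|\mathcal I|}\sum_{I\in\mathcal I}\mathrm{LIS}(\rho,I)\le\epsilon t$$
*for every $\rho:\{0,\dots,D-1\}\to\mathbb R$ that takes at most $D^{1-\delta}$ values.*

*Proof.* Choose $q$ with $(1-\delta/4)^q\le\epsilon/6$. Then choose $B$ with $B^{\delta/4}\ge2$ and $14q/(\delta\ln B)\le\epsilon/6$. Put $t=B^q$ and $D=B^\ell$, with $\ell\ge q$. Identify positions with words of length $\ell$ over $\{1,\dots,B\}$, in lexicographic order.

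Draw a uniform $q$-element set $P\subseteq\{1,\dots,\ell\}$ and grow a tree from the empty word. At a depth $p\in P$, extend each current word by all $B$ letters. At any other depth, extend each current word by one independent uniform letter. Let $I$ be the set of $t$ leaves. Given $P$, each word lies in $I$ with probability $t/D$.

Fix $\rho$. Let $N_p(x)$ count the words that have the same first $p$ letters and the same $\rho$-value as $x$. Say that $x$ is *shared at depth $p$* if
$$N_p(x)\le B^{-\delta/4}N_{p-1}(x).$$
We split the members of an increasing subsequence into two kinds.

*Leaves shared at no depth in $P$.* We first count the words that are shared at fewer than $\delta\ell/4$ depths. There are at most $D^{1-\delta}$ choices for the $\rho$-value, and at most $2^\ell\le D^{\delta/4}$ choices for the set of shared depths. Given these, choose the letters from left to right. There are at most $B$ options at a shared depth. At any other depth there are fewer than $B^{\delta/4}$, because each option retains more than a $B^{-\delta/4}$ fraction of the words with the current prefix and value. The count is therefore at most
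$$D^{1-\delta}\cdot D^{\delta/4}\cdot D^{\delta/4}\cdot D^{\delta/4}=D^{1-\delta/4}.$$
For any other word, $P$ misses all of its shared depths with probability at most $(1-\delta/4)^q$. The expected number of leaves of the first kind is thus at most $(D^{-\delta/4}+\epsilon/6)\,t$.

*Leaves shared at some $p\in P$.* Fix $P$ and $p\in P$, and condition on the tree through depth $p-1$. Let $\omega$ be a node at that depth. Let $\mu$ be the law of $\rho(x)$ for a uniform word $x$ with prefix $\omega$. For a uniform word $x$ with prefix $\omega c$, the definition of sharing gives
$$\Pr[x\text{ is shared at }p,\ \rho(x)=r]\le B^{1-\delta/4}\mu(\{r\})\qquad\text{for every }r.$$
Using independent uniform variables $U_x\in[0,1]$, put
$$\xi_x=\mu\big((-\infty,\rho(x))\big)+U_x\,\mu(\{\rho(x)\}).$$
Then $\rho(x)<\rho(x')$ implies $\xi_x\le\xi_{x'}$. For a uniform word $x$ with prefix $\omega c$ and any interval $V$,
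$$\Pr[x\text{ is shared at }p,\ \xi_x\in V]\le B^{1-\delta/4}|V|. \tag{3}$$

Consider an increasing subsequence of leaves below $\omega$. Let $n_c$ be the largest value of $\lfloor B\xi_x\rfloor$ among its members below the first $c$ children, or 0 if there are none. Then $0=n_0\le n_1\le\dots\le n_B\le B$. Its members below $\omega c$ have $\xi_x$ in
$$V_c=[\,n_{c-1}/B,\ (n_c+1)/B\,].$$
There are at most $4^B$ such sequences $(n_c)$, and each has $\sum_c|V_c|\le2$.

Fix one sequence. Let $Z_c$ be the fraction of leaves below $\omega c$ that are shared at $p$ and have $\xi_x\in V_c$. The $Z_c$ are independent and lie in $[0,1]$. A uniform leaf of the random subtree below $\omega c$ is a uniform word with that prefix, so (3) gives $\sum_c\mathbb EZ_c\le2B^{1-\delta/4}$.

Put $\kappa=(\delta/4)\ln B$. The inequality $e^{\kappa Z_c}\le1+e^\kappa Z_c$ yields $\mathbb E\exp(\kappa\sum_cZ_c)\le e^{2B}$. Summing over sequences and applying Jensen's inequality,
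$$\mathbb E\max_{(n_c)}\frac1B\sum_cZ_c\le\frac{2+\ln4}{\kappa}\le\frac{14}{\delta\ln B}.$$
All children of $\omega$ have equally many leaves below them. So the maximum on the left bounds the fraction of leaves below $\omega$ that are shared at $p$ and lie in any one increasing subsequence. Summing over $\omega$ and $p\in P$, leaves of the second kind contribute at most $14qt/(\delta\ln B)\le\epsilon t/6$ in expectation.

*All functions $\rho$ at once.* For large $D$, the two bounds give $\mathbb E\,\mathrm{LIS}(\rho,I)\le\epsilon t/2$. Let $\mathcal I$ consist of independent copies of $I$. By Hoeffding's inequality [7], the average exceeds $\epsilon t$ with probability at most $\exp(-|\mathcal I|\epsilon^2/2)\le D^{-2D}$. Only the weak ordering induced by $\rho$ matters, and there are at most $D^D$ such orderings. A union bound completes the proof. ∎

### A.5 Proof of Theorem 2

*Parameters.* Choose $M$ with $40/S_M\le\gamma/2$, and then $\epsilon$ with $1152M^3\sqrt\epsilon\le\gamma/2$. Apply Lemma A.4 with $\epsilon$ and $\delta/2$ to obtain $B$, $t$ and the lists $\mathcal I$.

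Given $I$, the probabilities in Algorithm 1 are rational and depend only on $M$ and $t$. Its output distribution is therefore exactly that of a dataset with $n=O(D\ln D)$ samples, repetitions allowed. The implied constants here depend only on $\gamma$ and $\delta$. The labels are balanced, and there are at most $3n$ threshold features. Let $D$ be the largest power of $B$ for which $3n\le k$. Then $D=\Theta(k/\ln k)$.

*Part (a).* We have
$$z_1-z_2-z_3=vM^{i_j}+\sum_{l<j}(a_l-b_l)M^{i_l}.$$
The sum has magnitude at most $M^{i_j}-1$, so $y(z_1-z_2-z_3)\ge1$. On the data, every positive multiple of $z_1-z_2-z_3$ agrees with a monotone model.

*Part (b): one digit position.* Absorb the intercept and cutoff into the first step function, and write
$$s(z)-c=F(z_1)-G(z_2)-H(z_3).$$
Here $H$ is integer-valued, and any two of its values differ by at most $k2^{k^{1-\delta}}$. Given $I$, we regard $F$ and $G$ as functions of $a$ and $b$. We use $W$ and $e_j$ from Section A.3.

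Condition on $I$ and $j$, and put $i=i_j$. Let $h_1<\dots<h_N$ be the distinct values of $H(\tau M^i)$ over integers $|\tau|<2M$. Then $N<4M$. Apply Lemma A.2 and call its set of exponents $\Sigma_i$. This set has at most $8M^2$ elements, and **it depends on $i$ but not on the rest of $I$**.

With $h_{N+1}=\infty$, define
$$p_r(u)=\Pr[h_r<W\le h_{r+1}\mid u],\qquad\beta_r(\tau)=\mathbf 1[H(\tau M^i)\le h_r].$$
Given $u$, the variable $W$ is independent of $(y,\tau)$. Hence
$$\mathbb E\big[y\,\mathbf 1[s>c]\mid I,j\big]=\sum_{r=1}^N\mathbb E[y\,p_r(u)\beta_r(\tau)].$$

By Lemma A.1, the term $r=N$ has magnitude at most $4/S_M$. For $r<N$, put $\bar p_r=\mathbb E\chi_r(W)$ and split
$$p_r=\min(p_r,\bar p_r)+(p_r-\bar p_r)_+.$$
The first part contributes at most $4\bar p_r/S_M$ in magnitude by Lemma A.1, and $\sum_r\bar p_r\le4$ by Lemma A.2. For the second part, $p_r(u)\le\mathbb E[\chi_r(W)\mid u]$. Decomposing $\chi_r$ into bumps and applying Lemma A.3(a) gives
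$$\mathbb E(p_r-\bar p_r)_+\le9N\Big(\sum_{\sigma\in\Sigma_i}e_j(2^\sigma)\Big)^{1/2}.$$
Summing over $r$, we obtain
$$\Big|\mathbb E\big[y\,\mathbf 1[s>c]\mid I,j\big]\Big|\le\frac{20}{S_M}+144M^2\Big(\sum_{\sigma\in\Sigma_{i_j}}e_j(2^\sigma)\Big)^{1/2}. \tag{4}$$

*Part (b): averaging over positions.* Every exponent in every $\Sigma_i$ is an integer between 0 and $k^{1-\delta}+\log_2k$. For large $k$, there are at most $D^{1-\delta/2}$ such integers. Choose functions $\rho_1,\dots,\rho_{8M^2}$ into this range so that $\Sigma_i\subseteq\{\rho_1(i),\dots,\rho_{8M^2}(i)\}$ for all $i$. Lemmas A.3(b) and A.4 give
$$\mathbb E_{I,j}\sum_{\sigma\in\Sigma_{i_j}}e_j(2^\sigma)\le\frac2t\sum_{r=1}^{8M^2}\mathbb E_I\,\mathrm{LIS}(\rho_r,I)\le16M^2\epsilon .$$
Average (4) using Jensen's inequality. Since the labels are balanced,
$$|\mathrm{TPR}(c)-\mathrm{FPR}(c)|=2\,\big|\mathbb E[y\,\mathbf 1[s>c]]\big|\le\frac{40}{S_M}+1152M^3\sqrt\epsilon\le\gamma .$$

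*Accuracy, AUC and loss.* The accuracy at cutoff $c$ is $(1+\mathrm{TPR}(c)-\mathrm{FPR}(c))/2\le(1+\gamma)/2$.

The AUC is the average of $\frac12(\mathrm{TPR}(c)+\mathrm{TPR}(c^-))$ over the scores $c$ of the negative samples, where $c^-$ denotes a left limit. The same average with $\mathrm{FPR}$ in place of $\mathrm{TPR}$ equals $1/2$. So the AUC is at most $1/2+\gamma$.

For the loss, we use
$$\ln(1+e^{-f})=\int_f^\infty\frac{dx}{1+e^x},\qquad\ln(1+e^{f})=\int_{-\infty}^f\frac{dx}{1+e^{-x}}.$$
Both integrands are at least $1/(1+e^{|x|})$, whose integral over $\mathbb R$ is $2\ln2$. Therefore
$$L(s/m)\ge\frac12\int_{\mathbb R}\frac{1-\mathrm{TPR}(mx)+\mathrm{FPR}(mx)}{1+e^{|x|}}\,dx\ge(1-\gamma)\ln2 .\qquad∎$$

## Appendix B: Two Variables and Exact Representation

*Proof of Theorem 1.* Write $f=g(z_1)-h(z_2)$, with $h$ constant if $d=1$. Let $\mathcal G$ and $\mathcal H$ be the finite sets of values of $g$ and $h$. A *gap* of either set is an open interval between two of its consecutive elements.

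For nondecreasing $\psi$, the model $\psi(g)-\psi(h)$ uses only features of $f$. Because $g$ and $h$ are monotone, its coefficients are, up to sign, the increments of $\psi$ across the gaps.

*(a)* Take an inclusion-minimal finite set $Q$, disjoint from $\mathcal G\cup\mathcal H$, that meets every interval $(h',g')$ with $h'\in\mathcal H$, $g'\in\mathcal G$ and $h'<g'$. If two points of $Q$ lay in one gap of $\mathcal G$, the left one would be redundant. In a gap of $\mathcal H$, the right one would be. So each gap contains at most one point of $Q$. With $\psi(x)=|Q\cap(-\infty,x)|$, the score $\psi(g)-\psi(h)$ has points in $\{-1,0,1\}$ and is positive exactly when $g>h$.

*(b)* Now let $Q$ be an inclusion-minimal finite set that meets every closed interval with one endpoint in $\mathcal G$ and the other in $\mathcal H$. Each gap contains at most two points of $Q$, since the middle one of three would be redundant.

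Put $T=2\ln C$. Let $E$ be the set of points within distance $T$ of $Q$, and let $\psi(x)=\int_0^x\mathbf 1_E$. Across any gap, $\psi$ increases by at most $6T$: at most $2T$ for each interior point of $Q$, and at most $T$ at each end.

Let $\tilde f=\psi(g)-\psi(h)$. The closed interval between $g$ and $h$ always meets $Q$. Thus $\tilde f=f$ when $|f|\le T$. Otherwise $\tilde f$ has the sign of $f$, and $T\le|\tilde f|\le|f|$. It follows that $L(\tilde f)\le L(f)+e^{-T}$.

Set $m=C/(6T)$, draw $U$ uniformly from $[0,1)$, and define
$$s=\lfloor m\psi(g)+U\rfloor-\lfloor m\psi(h)+U\rfloor .$$
The points of $s$ lie in $[-C,C]$. At each sample, $s$ is the floor or ceiling of $m\tilde f$ and has mean $m\tilde f$. Its variance is therefore at most $1/4$. The second derivative of the logistic loss is at most $1/4$, so some value of $U$ gives
$$L(s/m)-L(f)\le e^{-T}+\frac1{32m^2}=\frac{1+4.5(\ln C)^2}{C^2}\le\frac{7(\ln C)^2}{C^2}.$$

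*(c)* Choose a rational $\epsilon$ between $\ln C/(12C)$ and $\ln C/(11C)$. Let $z$ take the values $1,2,3$ equally often, with positive rates $1/2$, $1/2+\epsilon$ and $1$. Monotone models approach the loss $L^*$ obtained by predicting these rates.

Suppose that a risk score with points in $[-C,C]$ has loss below $L^*+\epsilon^2/6$. At each value of $z$, the Kullback–Leibler divergence of the true rate from the predicted risk $p_z$ is then below $\epsilon^2/2$. Pinsker's inequality gives $0<p_2-p_1<2\epsilon$ and $p_1,p_2\in[1/4,3/4]$.

The corresponding log-odds thus differ by a positive amount less than $11\epsilon$. This difference is an integer multiple of $1/m$, so $1/m<11\epsilon$. The log-odds at $z=3$ are therefore at most $\ln3+11C\epsilon\le\ln(3C)$. The divergence there is at least
$$\ln\Big(1+\frac1{3C}\Big)\ge\frac1{4C}>\frac{\epsilon^2}2,$$
a contradiction. Finally, $\epsilon^2/6\ge(\ln C)^2/(864C^2)$, so any monotone $f$ with loss close enough to $L^*$ proves (c). ∎

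*Proof of Proposition 3.* Treat the values of the $d$ step functions on their pieces as unknowns. There are at most $k+d$ of them. For each combination of pieces, require the sum to be at least 1 if $f>0$ there, and at most 0 otherwise. A multiple of $f$ satisfies this system, and each row has $d$ ones.

A feasible system has a solution in which some coordinates solve a nonsingular square subsystem with equality and the rest are zero [10]. Multiplying this solution by the absolute value of the determinant preserves feasibility. By Cramer's rule and Hadamard's inequality, the result is an integer vector with entries of magnitude at most $(k+d)d^{(k+d)/2}$. Each point is a difference of two entries. ∎

## Appendix C: Discussion of Limitations

Theorem 2 is asymptotic, and its proof needs $k$ to be extremely large in terms of $\gamma$ and $\delta$. It rules out general guarantees, but it does not predict poor performance for the ten-condition models used in practice. It also assumes, as FasterRisk does, that predicted risk is monotone in the total score. Theorem 1(b) requires monotone step functions and controls logistic loss, not AUC. We do not know whether a constant advantage with three variables can require points of size $2^{\Omega(k)}$.
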